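# SGD learns distinct features, provably

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laakom et al. conjectured that stochastic gradient descent (SGD) implicitly promotes the diversity of hidden features. Much of the existing theory predicts the opposite, namely merging neurons and low-rank weights. We prove that SGD enforces diversity in the first ReLU layer of a network of any depth, provided that the inputs have a high-dimensional Gaussian component, the weights stay bounded, and the backpropagated errors do not vanish. Nearly identical neurons are driven apart, and all pairs then stay separated for exponentially many steps. The layer also stays far from every low-rank matrix. With weight decay, this gives a rank law that does not depend on the target function. For width $M$, batch size $b$, step size $\eta$ and weight decay $\lambda$, with $b/(\eta\lambda)$ at most of the order of the dimension, a two-layer network has effective rank $\Theta(\min\{M,b/(\eta\lambda)\})$. The same law holds up to logarithms for wide first layers of deep networks. The effect comes from the kink of the ReLU and can fail for smooth activations.

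## 1 Introduction

A neural network computes a set of features and then predicts from them. We consider networks whose first layer is

$$\Phi(x)=(\phi_1(x),\dots,\phi_M(x)),\qquad \phi_m(x)=\max\{w_m\cdot x,0\},\qquad x\in\mathbb R^d .$$

Redundant features waste capacity, and penalizing them reduces overfitting in practice [3]. Laakom, Raitoharju, Iosifidis and Gabbouj [9] measured redundancy through a quantity whose population version is

$$\mathit{diversity}=\frac1{2M(M-1)}\sum_{m\ne m'}\mathbb E\big(\phi_m(x)-\phi_{m'}(x)\big)^2. \tag{1}$$

Their generalization bounds take a lower bound on diversity as an assumption. From experiments, they conjectured that SGD promotes diversity by itself (their Conjecture 1). They also asked when more parameters give more diversity (their Open Problem 1).

There are good reasons to doubt the conjecture. All neurons see the same sample, so the noise of SGD does not perturb them independently. Exact copies remain copies [8], and gradient noise can attract neurons to each other [1]. Weight decay erases the random initialization and leaves weight matrices of approximate rank $O(b/(\eta\lambda))$ [7]. When the target needs only one feature, nothing in the loss asks for more.

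We show that high dimension changes this picture. Two ReLU neurons at angle $\varepsilon$ disagree on a fraction of order $\varepsilon$ of the inputs, and each such input moves only one of them. In high dimension these moves point in almost orthogonal directions, so they cannot cancel. The squared distance, which is of order $\varepsilon^2$, therefore gains a term of order $\varepsilon$. Small angles are unstable, whatever the loss prefers.

**Our contributions:** Let $n\asymp\min\{d,b/(\eta\lambda)\}$. The setting is stated precisely in Section 3.

- For any depth, SGD drives all pairs of first-layer neurons apart, from distances as small as $\widetilde O(1/n)$, and keeps them apart for $e^{\Omega(n)}$ steps (Theorem 1). This proves the conjecture of [9] for this layer, in the form of a floor on (1) that SGD restores and maintains.
- For any depth, the layer has effective rank $\widetilde\Omega(\min\{\sqrt M,n\})$ (Theorem 2). This is much stronger than separation, since $M$ separated vectors fit in dimension $O(\log M)$.
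- In two-layer networks, any given set of up to $cn$ neurons has smallest singular value of the order of the neuron norms (Theorem 3).
- With weight decay, these bounds match the upper bound of [7] (Theorem 4). Width adds independent features until $M\asymp b/(\eta\lambda)$, and no further. Under the same hyperparameters, a smooth activation can collapse to two features (Theorem 5).

**Outline of the paper:** Section 2 collects the tools. Section 3 proves the results for networks of any depth. Section 4 treats two-layer networks, weight decay and smooth activations. Section 5 discusses limitations and open problems.

## 2 Preliminaries

For $W\in\mathbb R^{M\times d}$ with rows $w_m$ and $I\subseteq\{1,\dots,M\}$, let $W^I$ be the submatrix with rows in $I$. Singular values $\sigma_j$ are in decreasing order, and $\sigma_{\min}(W^I)=\min_{\|u\|=1}\|u^\top W^I\|$.

**Definition 1.** Let $\tau_r(W)$ be the Frobenius distance from $W$ to the matrices of rank at most $r$. The effective rank of $W$ is $\operatorname{rank}_\epsilon(W)=\min\{r:\tau_r(W)\le\epsilon\|W\|_F\}$.

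We recall two standard facts.

**Lemma 1** [5, Theorem II.13]. *Let $G$ be a $d'\times n'$ standard Gaussian matrix with $n'\le d'$. For $y>0$, each of the events $\sigma_{n'}(G)<\sqrt{d'}-\sqrt{n'}-y$ and $\sigma_1(G)>\sqrt{d'}+\sqrt{n'}+y$ has probability at most $e^{-y^2/2}$.*

In particular, let $G$ be $d\times n'$ with $n'\le d/32$, and let $\Pi$ be an independent orthogonal projector of rank at least $61d/64$. Taking $y=0.29\sqrt d$ gives, with probability at least $1-e^{-d/25}$,

$$\|\Pi Gu\|\ge\tfrac12\sqrt d\,\|u\|\quad\text{for all }u. \tag{2}$$

**Lemma 2.** *Let $Y_1,\dots,Y_n\in[0,1]$ be adapted to a filtration. Let $\mathcal A_i$ be predictable events on which the conditional mean of $Y_i$ is at least $\mu\in(0,1]$. Then $\mathbb P(\bigcap_i\mathcal A_i,\ \sum_iY_i\le n\mu/2)\le e^{-n\mu/8}$.*

This is Chernoff's bound. After replacing $Y_i$ by $1$ outside $\mathcal A_i$, the conditional mean of $2^{-Y_i}$ is at most $e^{-\mu/2}$, and Markov's inequality applies.

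**Assumption 1.** The input is $x=\bar x+g$, where $g\sim N(0,I_d)$ is independent of $\bar x$, and $\mathbb E(u\cdot\bar x)^2\le K^2$ for every unit vector $u$.

This covers Gaussian inputs. It also covers sampling with replacement from a finite training set with Gaussian augmentation, for any number of passes. Put $z_m=w_m\cdot x$ and $c_K=e^{-(2K+1)^2/2}/(4\pi)$.

**Lemma 3.** *Suppose that the rows of $W$ are nonzero.*

*(a) If $w_m$ and $w_{m'}$ form the angle $\alpha$, then $\mathbb P(z_m>0\ge z_{m'})\ge c_K\alpha/2$.*

*(b) If $0<y\le\|w_m\|/2$, then $\mathbb P(0<z_m\le y)\ge c_Ky/\|w_m\|$.*

*(c) The $j$-th largest eigenvalue of $\operatorname{Cov}((\phi_m)_{m\in I})$ is at least $c_K^2\sigma_j(W^I)^2$.*

*Proof.* With probability at least $1/2$, the projection of $\bar x$ on a given plane has norm at most $2K$. So the projection of $x$ has density at least $c_K$ on the unit disc. Computing the areas of a sector and of a strip gives (a) and (b).

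For (c), let $\Lambda=\operatorname{diag}(\mathbb P(z_m>0))\succeq c_K\mathrm{Id}$. Gaussian integration by parts gives $\mathbb E[\phi_mg]=\Lambda_{mm}w_m$. By Bessel's inequality, the covariance dominates $\Lambda W^I(W^I)^\top\Lambda$. ∎

By (c), every lower bound on singular values below is also a lower bound on the spectrum of the feature covariance.

## 3 SGD learns distinct features

The setup is as follows.

- The loss $\ell$ depends on $W$ only through $\Phi(x)$. The error of neuron $m$ is $e_m=\partial\ell/\partial\phi_m$. The gated error is the vector $s$ with entries $s_m=e_m\mathbf 1\{z_m>0\}$.
- The layer is trained by SGD with step size $\eta$, batch size $b$ and weight decay $\lambda\ge0$:
$$W_{t+1}=(1-\eta\lambda)W_t-\frac\eta b\sum_{j=1}^bs_{t,j}x_{t,j}^\top .$$
- Let $\mathcal F_t$ contain everything that precedes step $t$. Given $\mathcal F_t$, the samples of the batch, together with their errors, are i.i.d. Their pairs $(\bar x,g)$ are independent of $\mathcal F_t$.
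- The upper layers, their training rule and the labels are arbitrary. The task may change over time.
- The initialization is $W_0=\bar W+\omega G_0/\sqrt d$, with $\bar W$ deterministic and $G_0$ standard Gaussian. The usual initialization has $\bar W=0$. Equal rows in $\bar W$ and a small $\omega$ give nearly identical neurons.

SGD cannot act on a neuron that receives no error, so we need a condition on the errors. Fix $R,\beta>0$, $p\in(0,1]$ and $B\in[\beta,\infty]$.

**Definition 2.** Step $t$ is *regular* if, conditionally on $\mathcal F_t$, the following hold for every $m$:

1. $\|w_m\|\le R$;
2. $|e_m|\le B$ almost surely, and $\mathbb P(\mathcal E,\ |e_m|\ge\beta)\ge p\,\mathbb P(\mathcal E)$ for every event $\mathcal E$ of the form $\{z_m>0\ge z_{m'}\}$ or $\{0<z_m\le y\}$.

The run is *regular up to $t$* if steps $0,\dots,t$ are regular. Theorems 1 and 3 allow $B=\infty$.

For example, let $f=\sum_mv_m\phi_m+h(\Phi)$, where $|v_m|=v$ and $h$ is a network of any depth with $|\partial_mh|\le v/2$. Then condition 2 holds with $\beta=v/4$ and $B=3v/2$ in both of the following cases:

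- the absolute loss, with arbitrary labels;
- the logistic loss, when each of the two labels has probability at least $p$ given $x$.

Define

$$N=\Big\lfloor\min\Big\{\frac d{64b},\frac1{2\eta\lambda}\Big\}\Big\rfloor,\qquad n=Nb,\qquad \kappa=\frac{\eta\beta\sqrt{nd}}{bR},$$

and assume $N\ge1$. The number $\kappa$ measures how far noise moves a neuron in $N$ steps, relative to $R$. It is constant in the usual high-dimensional scaling, where $R\asymp1$, $\beta\asymp1/M$, $\eta/b\asymp M/d$ and $n\asymp d$.

The *window* of a time $t\ge N$ consists of steps $t-N,\dots,t-1$. Number its samples $i=1,\dots,n$, and write $s_i\in\mathbb R^M$ for their gated errors. Since $(1-\eta\lambda)^N\ge1/2$,

$$W_t=(1-\eta\lambda)^NW_{t-N}-\frac\eta b\sum_{i=1}^n\varrho_is_ix_i^\top,\qquad \varrho_i\in[\tfrac12,1]. \tag{3}$$

We prove separation in three steps. We bound the noise created by the kink, show that this noise cannot cancel, and iterate over windows.

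**Definition 3.** A set $I$ has the *kink property* with constant $\gamma\in(0,1]$ if the following holds at every regular step. For every $\varepsilon\in(0,1]$ with $\sigma_{\min}(W_t^I)\ge\varepsilon R$, and every unit $u\in\mathbb R^I$,

$$\mathbb E\big[\min\{(u\cdot s^I)^2/\beta^2,1\}\mid\mathcal F_t\big]\ge\gamma\varepsilon .$$

**Lemma 4.** *Every pair of neurons has the kink property with $\gamma=pc_K/2$.*

*Proof.* The distance from $w_m$ to the line spanned by $w_{m'}$ is at least $\varepsilon R$, so their angle is at least $\varepsilon$. On $\{z_m>0\ge z_{m'}\}$ we have $u\cdot s^I=u_me_m$. By Lemma 3(a) and regularity, this event contributes at least $u_m^2\,pc_K\varepsilon/2$. Add the contribution of the disjoint event with $m$ and $m'$ exchanged. ∎

**Lemma 5.** *Fix $t$ and a set $I$ with $|I|\le n$. With probability at least $1-e^{-d/25}$, the following holds. If $t<N$, then $\sigma_{\min}(W_t^I)\ge\omega/4$. If $t\ge N$, then*

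$$\|u^\top W_t^I\|^2\ge\frac{\eta^2d}{16b^2}\sum_{i=1}^n(u\cdot s_i^I)^2\quad\text{for all }u. \tag{4}$$

*Proof.* Let $t\ge N$. Let $\Pi$ project orthogonally to the rows of $W_{t-N}^I$ and to $\bar x_1,\dots,\bar x_n$. It has rank at least $d-2n$ and is independent of $G=[g_1,\dots,g_n]$. By (3),

$$\Pi(W_t^I)^\top u=-\frac\eta b\,\Pi G\,(\varrho_i\,u\cdot s_i^I)_{i\le n}.$$

Now apply (2). That bound holds for all vectors at once, so the dependence of the $s_i$ on $G$ does no harm.

For $t<N$, project orthogonally to the rows of $\bar W^I$ and to the $\bar x_i$ seen so far. Append the rows of $G_0^I$ to $G$ as columns, which gives at most $2n$ columns. The coefficients of the new columns form the vector $(1-\eta\lambda)^t\omega u/\sqrt d$, and (2) gives the claim. ∎

**Lemma 6.** *Let $I$ have size $k\le n$ and the kink property with constant $\gamma$. Put*

$$\theta=\min\{1,\gamma\kappa^2/512\},\qquad \varepsilon_0=\min\{\theta,\omega/(4R)\},\qquad \varepsilon_j=\theta(\varepsilon_0/\theta)^{2^{-j}}. \tag{5}$$

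*Suppose that $16k\log(3/\varepsilon_0)\le\gamma\varepsilon_0n$. Then, with probability at least $1-3(T+1)e^{-\gamma\varepsilon_0n/16}$, we have $\sigma_{\min}(W_t^I)\ge\varepsilon_{\lfloor t/N\rfloor}R$ for every $t\le T$ up to which the run is regular.*

*Proof.* We bound the probability that the first failure occurs at time $t$. For $t<N$, Lemma 5 suffices. Otherwise put $j=\lfloor t/N\rfloor$, $\varepsilon=\varepsilon_{j-1}$ and $\varepsilon'=\varepsilon_j=\sqrt{\theta\varepsilon}$. The sequence (5) is nondecreasing. So a first failure at $t$ implies the event $\mathcal A$ that every step of the window is regular and has $\sigma_{\min}\ge\varepsilon R$.

Let $V_k$ be the volume of the unit ball of $\mathbb R^k$, and consider the random set

$$\mathcal B=\Big\{y\in\mathbb R^k:\ 0<\|y\|\le\tfrac32,\ \ \sum_i(y\cdot s_i^I)^2\le\tfrac12\beta^2\gamma\varepsilon n\|y\|^2\Big\}.$$

By the kink property and Lemma 2, each fixed $y$ satisfies $\mathbb P(\mathcal A,\ y\in\mathcal B)\le e^{-\gamma\varepsilon n/8}$. Hence

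$$\mathbb E[\mathbf 1_{\mathcal A}\operatorname{vol}\mathcal B]\le(3/2)^kV_k\,e^{-\gamma\varepsilon n/8}. \tag{6}$$

Suppose that (4) holds, that step $t$ is regular, and that $\|u^\top W_t^I\|<\varepsilon'R$ for some unit $u$. Let $\xi$ be uniform in the ball of radius $\varepsilon'/2$. Since $\|W_t^I\|_F^2\le kR^2$, we have $\mathbb E_\xi\|\xi^\top W_t^I\|^2\le(\varepsilon'R/2)^2$. Thus $\|\xi^\top W_t^I\|\le\varepsilon'R$ on at least three quarters of the ball.

For these $\xi$, the vector $y=u+\xi$ has norm in $[\frac12,\frac32]$ and satisfies $\|y^\top W_t^I\|\le4\varepsilon'R\|y\|$. By (4),

$$\sum_i(y\cdot s_i^I)^2\le\frac{256\,\theta\varepsilon\beta^2n}{\kappa^2}\|y\|^2\le\tfrac12\beta^2\gamma\varepsilon n\|y\|^2 .$$

So $\operatorname{vol}\mathcal B\ge\frac34(\varepsilon'/2)^kV_k$. By (6), Markov's inequality and Lemma 5, a first failure at $t$ has probability at most

$$e^{-d/25}+\tfrac43(3/\varepsilon')^ke^{-\gamma\varepsilon n/8}\le3e^{-\gamma\varepsilon_0n/16}.\qquad∎$$

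**Theorem 1.** *Take $\gamma=pc_K/2$ in (5), and suppose that $\gamma\varepsilon_0n\ge32\log(3/\varepsilon_0)$. With probability at least $1-2(T+1)M^2e^{-\gamma\varepsilon_0n/16}$, the following holds at every $t\le T$ up to which the run is regular. Every pair $I$ satisfies $\sigma_{\min}(W_t^I)\ge\varepsilon_{\lfloor t/N\rfloor}R$. In particular, all angles between neurons are at least $\varepsilon_{\lfloor t/N\rfloor}$, and*

$$\mathit{diversity}\ \ge\ c_K^2\,\varepsilon_{\lfloor t/N\rfloor}^2R^2 .$$

*Proof.* Apply Lemmas 4 and 6 to every pair, and then Lemma 3(c). ∎

We have $\varepsilon_j\ge\theta/2$ as soon as $2^j\ge\log_2(1/\varepsilon_0)$. For constant $\kappa$, neurons that start at relative distance $C\log(nMT)/n$ therefore reach a constant angle within $O(\log\log n)$ windows. This angle does not depend on the initialization, and the width and the training time may both be exponential in $n$.

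We now pass from pairs to rank. The difficulty is that the upper layers control the signs and sizes of the $e_m$, and might steer $s$ into a low-dimensional subspace. They cannot change the fact that $s_m=0$ when $z_m\le0$. We exploit this with a test function whose oscillations all lie on the inactive side of the kink.

**Lemma 7.** *Let $\varepsilon\in(0,1]$, let $L\ge2$ be an integer, and let $\delta=\varepsilon/(2L^2)$. There is a function $\psi:\mathbb R\to[-2,2]$ that equals $1$ on $(0,\delta]$ and $0$ on $(\delta,\infty)$, such that $|\mathbb E\psi(Z)|\le2^{-L}$ for every Gaussian $Z$ with standard deviation at least $\varepsilon$ and any mean.*

*Proof.* Put $\alpha_0=1$ and $\alpha_j=2(-1)^j\binom{2L}{L+j}/\binom{2L}L$ for $1\le j\le L$. Define

$$\psi(y)=\sum_{j=0}^L\alpha_j\mathbf 1\{y+j^2\delta\in(0,\delta]\}.$$

The intervals are disjoint, and only the first meets $(0,\infty)$. They lie in $[-\varepsilon/2,\varepsilon/2]$, and $\int|\psi|\le(2L+1)\delta\le\varepsilon$.

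If $Q$ is a polynomial of degree less than $L$, then

$$\sum_{j=0}^L\alpha_jQ(y-j^2\delta)=\binom{2L}L^{-1}\sum_{j=-L}^L(-1)^j\binom{2L}{L+j}Q(y-j^2\delta)=0,$$

because this is a finite difference of order $2L$ of a polynomial in $j$ of smaller degree. Hence $\int\psi Q=0$.

By Fourier inversion, the density $f$ of $Z$ satisfies $|f^{(L)}|\le L!\,\varepsilon^{-L-1}$. Subtracting its Taylor polynomial of degree $L-1$ at $0$ gives

$$\Big|\int\psi f\Big|\le\varepsilon\,(\varepsilon/2)^L\varepsilon^{-L-1}=2^{-L}.\qquad∎$$

**Lemma 8.** *Consider a regular step at which every pair has $\sigma_{\min}\ge\varepsilon R$. With $L$ and $\delta$ as above, put $q=pc_K\delta/4$ and $\Delta=q\beta^2\sqrt M/(8B)$. Suppose that*

$$32r^2/M+4r2^{-L}\le q^3\beta^4/(8B^4). \tag{7}$$

*Then every fixed subspace $V\subseteq\mathbb R^M$ of dimension at most $2r$ satisfies $\mathbb P(\operatorname{dist}(s,V)\ge\Delta\mid\mathcal F_t)\ge q/2$.*

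*Proof.* Let $P$ be the orthogonal projector on $V$. The set $J=\{m:P_{mm}\le4r/M\}$ has at least $M/2$ elements. Let $\Psi$ be diagonal, with entries $\psi_m=\psi(z_m/R)$ for $m\in J$ and zero otherwise. We show that the quadratic form $\Psi$ is small on $V$ and large at $s$.

Let $m\ne m'$. Given $\bar x$ and $z_{m'}$, the variable $z_m/R$ is Gaussian with standard deviation at least $\varepsilon$. So $|\mathbb E\psi_m\psi_{m'}|\le2^{1-L}$ by Lemma 7. Since $\|P\|_F^2\le2r$,

$$\mathbb E\|P\Psi P\|_F^2=\sum_{m,m'\in J}P_{mm'}^2\,\mathbb E\psi_m\psi_{m'}\le4\sum_{m\in J}P_{mm}^2+4r2^{-L}\le\frac{32r^2}M+4r2^{-L}.$$

By (7) and Markov's inequality, $\|P\Psi P\|_F\le q\beta^2/(2B^2)$ except with probability $q/2$.

Inactive neurons have $s_m=0$, so

$$s^\top\Psi s=\sum_{m\in J}e_m^2\,\mathbf 1\{0<z_m\le\delta R\}\ge\beta^2U,$$

where $U$ counts the $m\in J$ with $0<z_m\le\delta R$ and $|e_m|\ge\beta$. Lemma 3(b) applies because $\|w_m\|\ge\varepsilon R$. With regularity, it gives $\mathbb EU\ge2qM$. As $U\le M$, we have $U\ge qM$ with probability at least $q$.

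Both events hold with probability at least $q/2$. Then, using $\|s\|\le B\sqrt M$,

$$q\beta^2M\le s^\top P\Psi Ps+(s-Ps)^\top\Psi(s+Ps)\le\tfrac12q\beta^2M+4B\sqrt M\operatorname{dist}(s,V).\qquad∎$$

**Theorem 2.** *Let $B<\infty$. There are $c,C>0$, depending only on $K$, $p$, $B/\beta$ and lower bounds on $\kappa$ and $\omega/R$, with the following property. Let $r\ge2$ satisfy $r\log^3r\le c\min\{\sqrt M,n\}$. With probability at least $1-CTM^2e^{-cn/\log^2r}$, at every $t\in[N,T]$ up to which the run is regular,*

$$\tau_r(W_t)\ \ge\ \frac{cR\sqrt M}{\log^5r}\ \ge\ \frac{c\,\|W_t\|_F}{\log^5r}.$$

*Proof.* For small $c$, the hypothesis makes $n$ large enough for Theorem 1. So, outside an event of the allowed probability, all pairs have $\sigma_{\min}\ge\varepsilon R$ while the run is regular, for a constant $\varepsilon$. Take $L=\lceil C_1\log r\rceil$ with $C_1$ large. Then $q\asymp\log^{-2}r$, and for small $c$ we have both (7) and $r\le qn/16$. Fix $t$.

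*The gated errors have high rank.* Scan the window while keeping a list of vectors, initially empty. Add $s_i$ to the list if its distance from the span of the list is at least $\Delta$. When the list has $2r$ vectors, set it aside as a block and start a new list.

By Lemmas 8 and 2, at least $qn/4$ vectors are added, except with probability $e^{-qn/16}$. This gives at least $qn/(16r)$ complete blocks.

View a block as an $M\times2r$ matrix. By Gram–Schmidt, its squared singular values have product at least $\Delta^{4r}$. Their sum is at most $2rB^2M$. By the AM–GM inequality, the largest $r$ of them have product at most $(2B^2M)^r$. By the same inequality, the smallest $r$ therefore have sum at least $r\Delta^4/(2B^2M)$. Summing over blocks, every subspace $V$ of dimension at most $r$ satisfies

$$\sum_i\operatorname{dist}(s_i,V)^2\ge\frac{qn\Delta^4}{32B^2M}.$$

Hence $S=[\varrho_1s_1,\dots,\varrho_ns_n]$ has $\tau_r(S)\ge c'q^{5/2}\beta\sqrt{nM}$, where $c'$ depends only on $B/\beta$.

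*The weights inherit this rank.* Write (3) as $W_t=A-(\eta/b)SX^\top$, with $X=[x_1,\dots,x_n]$. Since $SX^\top$ has rank at most $n$, we have $\tau_{n+r}(A)\le\tau_r(W_t)$.

Let $\Pi$ project orthogonally to the top $n+r$ right singular vectors of $A$ and to all $\bar x_i$. Then $\|A\Pi\|_F\le\tau_r(W_t)$. Moreover, $\Pi$ has rank at least $d-3n$ and is independent of $G=[g_1,\dots,g_n]$. On the event (2), $G^\top\Pi$ has a right inverse of norm at most $2/\sqrt d$. Therefore

$$\frac{\eta\sqrt d}{2b}\,\tau_r(S)\le\frac\eta b\,\tau_r(SG^\top\Pi)\le\tau_r(W_t\Pi)+\|A\Pi\|_F\le2\tau_r(W_t).$$

Thus $\tau_r(W_t)\ge\frac14c'\kappa q^{5/2}R\sqrt M$. A union bound over $t$ completes the proof. ∎

The energy outside the top $r$ directions thus decays at most polylogarithmically in $r$, throughout the stated range. This holds even when the target depends on a single direction of the input.

### Connection to prior studies

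Most analyses of training identify mechanisms that reduce diversity. Examples are alignment from small initialization [12], stochastic collapse [1], invariant manifolds of cloned units [8], and collapse to finitely many directions on a fixed training set [11]. Galanti et al. [7] proved the upper bound on rank that Theorem 4 matches.

Known results against rank collapse concern other regimes. They cover random networks at initialization [4], and give qualitative linear independence at infinite width after finitely many steps [2].

The noise of high-dimensional SGD already appears as a term in the overlap equations of Saad and Solla [14]. Demir and Doğan [6] follow this term at proportional width, for smooth activations and $O(d)$ steps. Xu et al. [16] note that their low-rank description of the initial gradient holds for smooth activations and fails for ReLU.

Closest in mechanism is the work of Zhao et al. [17]. For two neurons in the plane, they show that SGD fails to separate near copies when the angle times $b/\eta$ is small, because disagreeing inputs are too rare. Theorem 1 goes in the opposite direction, and its hypothesis asks that a window contain many disagreeing inputs. We know of no earlier task-independent lower bound on the effective rank of a ReLU layer that survives after the initialization has been forgotten.

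Three ideas are adapted from other areas. The square nodes in Lemma 7 come from Špalek's dual polynomial for OR [15]. The volume argument in Lemma 6 is a variant of Oliveira's smoothing method for smallest eigenvalues [13]. Separation of particles by a shared but non-smooth noise is known for stochastic flows [10].

## 4 Extensions

We now sharpen the bounds for two-layer networks, remove the assumption on the norms, and show the role of the kink.

### 4.1 Two-layer networks

Let $f=\sum_mv_m\phi_m$, so that $e_m=\ell'v_m$, where $\ell'$ is the derivative of the loss with respect to $f$. The output weights may be trained by any rule. For two-layer networks, we strengthen condition 2 of Definition 2 by requiring

$$\mathbb P\big(|\ell'|\min_m|v_m|\ge\beta\ \big|\ \mathcal F_t,x\big)\ge p. \tag{8}$$

**Lemma 9.** *Every set $I$, of any size, has the kink property with a constant $\gamma$ that depends only on $K$ and $p$.*

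*Proof.* Put $a_m=v_m/\min_{m'}|v_{m'}|$ and $Y=\sum_{m\in I}u_ma_m\mathbf 1\{z_m>0\}$. By (8), it suffices to show $\mathbb E\min\{Y^2,1\}\ge c\varepsilon$, with $c$ depending only on $K$.

Let $\nu=\varepsilon R/2$. Since $W^I(W^I)^\top\succeq4\nu^2\mathrm{Id}$, the vector $z^I$ has the law of $\zeta+\nu\xi$. Here $\xi$ is standard Gaussian and independent of $\zeta$, and given $\bar x$,

$$\zeta\sim N\big(W^I\bar x,\ W^I(W^I)^\top-\nu^2\mathrm{Id}\big).$$

Let $\tilde Y$ be obtained from $Y$ by resampling $\xi$, and let $\chi_m$ indicate that the gate of neuron $m$ changes.

Given $\bar x$, the variance of $\zeta_m$ lies between $\frac34\|w_m\|^2$ and $\|w_m\|^2$. With probability at least $3/4$, its conditional mean is at most $2K\|w_m\|$ in absolute value. As $2\nu\le\|w_m\|\le R$, it follows that $\mathbb P(|\zeta_m|\le\nu)\ge c_1\varepsilon$, where $c_1>0$ depends only on $K$. On that event the gate changes with probability greater than $1/4$. So $\mathbb E\chi_m\ge c_1\varepsilon/4$.

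Given $\zeta$ and $\chi$, the difference $Y-\tilde Y$ is the sum of the terms $u_ma_m\chi_m$ with independent uniform signs. Its second moment is at least $\sum_mu_m^2\chi_m$, which lies in $[0,1]$. Its fourth moment is at most three times the square of its second moment. The Paley–Zygmund inequality gives

$$\mathbb E\min\{(Y-\tilde Y)^2,1\}\ge\frac1{24}\,\mathbb E\sum_mu_m^2\chi_m\ge\frac{c_1\varepsilon}{96}.$$

The left side is at most $4\,\mathbb E\min\{Y^2,1\}$. ∎

**Theorem 3.** *For two-layer networks there is $c>0$, depending only on $K$, $p$ and lower bounds on $\kappa$ and $\omega/R$, with the following property. For any set $I$ of at most $cn$ neurons, with probability at least $1-3(T+1)e^{-cn}$,*

$$\sigma_{\min}(W_t^I)\ge cR$$

*at every $t\le T$ up to which the run is regular.*

*Proof.* Combine Lemmas 9 and 6. ∎

When $M\le cn$, every neuron thus keeps a constant fraction of its norm outside the span of all the other neurons.

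### 4.2 Weight decay

Weight decay bounds the norms, and this bound makes $\kappa$ constant. The next theorem assumes only that the initialization has the scale of that bound.

**Theorem 4.** *Let $x\sim N(0,I_d)$, $\bar W=0$ and $M\ge2$. Suppose that condition 2 of Definition 2 holds at every step, with $B<\infty$. For some $a\ge1$, suppose that $b/(\eta\lambda)\le ad$ and that $\omega$ is within a factor $a$ of $B\sqrt{\eta d/(b\lambda)}$. Then $n\asymp b/(\eta\lambda)$, and there are $c,C>0$, depending only on $a$, $p$ and $B/\beta$, with the following property.*

*If $n\ge C$ and $M,T\le e^{cn/\log^2n}$, then with probability at least $1-e^{-cn/\log^2n}$, for all $t\le T$:*

*(a) $\operatorname{rank}_\epsilon(W_t)\le Cn\log(2/\epsilon)$ whenever $\epsilon\in(0,1)$ and $t\ge CN\log(2/\epsilon)$;*

*(b) $\operatorname{rank}_\epsilon(W_t)\ge c\min\{\sqrt M,n\}/\log^3n$ whenever $\epsilon\le c/\log^5n$ and $t\ge N$;*

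*(c) for two-layer networks satisfying (8), $\operatorname{rank}_\epsilon(W_t)\ge c\min\{M,n\}$ whenever $\epsilon\le c$.*

*Proof.* By the definition of $N$, the product $N\eta\lambda$ lies between $1/(128a)$ and $1/2$. This gives $n\asymp b/(\eta\lambda)$.

By Lemma 1, except with probability $(M+T)e^{-d/4}$, the initial norms are at most $2\omega$ and the inputs of any $N$ consecutive steps form a matrix of norm at most $2\sqrt d$. Each group of at most $N$ steps then contributes a vector of norm at most $2\eta B\sqrt{nd}/b$ to each row. Summing a geometric series, all norms are at most

$$R=2\omega+\frac{2\eta B\sqrt{nd}}{b\,(1-e^{-N\eta\lambda})}\asymp\omega .$$

With this $R$, the run is regular, and both $\kappa$ and $\omega/R$ are bounded below. Theorem 1 gives $cR\sqrt M\le\|W_t\|_F\le R\sqrt M$.

Part (a) is the argument of [7]. Unrolling $j$ windows gives $\tau_{jn}(W_t)\le e^{-jN\eta\lambda}R\sqrt M$, and we take $j\asymp\log(2/\epsilon)$.

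Part (b) follows from Theorem 2 with the largest admissible $r$. If no $r\ge2$ is admissible, the claim is trivial.

For (c), let $k=\min\{M,\lfloor cn\rfloor\}$. Apply Theorem 3 to $\lfloor M/k\rfloor\ge M/(2k)$ disjoint sets of size $k$. Each submatrix is at squared distance at least $c^2R^2k/2$ from the matrices of rank at most $k/2$. Hence $\tau_{\lfloor k/2\rfloor}(W_t)\ge cR\sqrt M/2$, which gives (c) after decreasing $c$. ∎

For two-layer networks, every small fixed $\epsilon$ and all times after a short burn-in, we obtain

$$\operatorname{rank}_\epsilon(W_t)=\Theta\Big(\min\Big\{M,\frac b{\eta\lambda}\Big\}\Big).$$

This answers the width part of Open Problem 1 of [9] in this regime. For any depth and $M\ge n^2$, parts (a) and (b) with $\epsilon=c/\log^5n$ give the same law up to logarithmic factors.

### 4.3 Smooth activations

Consider Theorem 4 for a two-layer network with $\eta\lambda=b/d$ and fixed output weights $v_m\in\{-v,v\}$. With ReLU, the effective rank is $\Theta(\min\{M,d\})$ for every value of $\lambda$.

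**Theorem 5.** *In this setting, replace ReLU by an activation $\rho$ with $|\rho''|\le H$, and let $\lambda\ge4BH$. Then any two neurons with the same output weight satisfy, at time $t$,*

$$\mathbb E\|w_m-w_{m'}\|^2\le2\omega^2(1-\eta\lambda/2)^t .$$

*In particular, $\mathbb E\,\tau_2(W_t)^2$ tends to zero exponentially fast.*

*Proof.* The difference $y=w_m-w_{m'}$ is updated to

$$y'=(1-\eta\lambda)y-\frac\eta b\sum_j\varsigma_jx_j,\qquad |\varsigma_j|\le BH|y\cdot x_j|.$$

Given $\mathcal F_t$, we have $\|\mathbb E\varsigma x\|\le BH\|y\|$ and $\mathbb E\|\varsigma x\|^2\le B^2H^2(d+2)\|y\|^2$. Therefore

$$\mathbb E[\|y'\|^2\mid\mathcal F_t]\le\Big(\big(1-\tfrac34\eta\lambda\big)^2+\frac{\eta\lambda(d+2)}{16d}\Big)\|y\|^2\le\big(1-\tfrac12\eta\lambda\big)\|y\|^2.$$

Initially $\mathbb E\|y\|^2=2\omega^2$. ∎

This difference matters for later tasks. Take the new target $u\cdot x$, with $u$ a uniformly random unit vector. Features that depend on only two directions explain at most a fraction $2/d$ of its variance, on average over $u$.

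**Corollary 1.** *In the same setting, use ReLU and let $M\ge d$. With the probability stated in Theorem 4, at every $t\le T$, ridge regression on the frozen features explains a constant fraction of the variance of $u\cdot x$, on average over $u$.*

*Proof.* By Theorem 3, some $k\asymp d$ neurons satisfy $\sigma_{\min}(W^I)\ge cR$. Let $\Sigma=\mathbb E\,\Phi^I(\Phi^I)^\top+R^2\mathrm{Id}$, so that $\operatorname{tr}\Sigma\le3kR^2/2$. Since $\mathbb E\,\Phi^Ix^\top=W^I/2$,

$$\min_y\big\{\mathbb E(y\cdot\Phi^I-u\cdot x)^2+R^2\|y\|^2\big\}=1-\tfrac14u^\top(W^I)^\top\Sigma^{-1}W^Iu .$$

The subtracted term has mean at least

$$\frac{c^2R^2\operatorname{tr}\Sigma^{-1}}{4d}\ge\frac{c^2R^2k^2}{4d\operatorname{tr}\Sigma}\ge\frac{c^2k}{6d}.$$

Using all $M$ features can only lower the minimum. ∎

## 5 Discussion and open problems

We showed that SGD keeps the first-layer features of a ReLU network distinct and of high rank, without any diversity penalty. The target function plays no role beyond keeping the errors away from zero. With weight decay, the number of independent features is set by the width and the hyperparameters.

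The results have clear limits. They give a floor on diversity and do not say that SGD maximizes it. The floor on angles is of order $\kappa^2$, so it disappears in the gradient-flow limit, which is consistent with the collapse results cited above. The constants deteriorate quickly as the Gaussian part of the input shrinks relative to $K$. For unconstrained deep networks, condition 2 of Definition 2 is a hypothesis on the trajectory, and it can fail when training reaches interpolation.

The quadratic test in Lemma 8 is what limits Theorem 2 to rank $\sqrt M$.

**Open Problem 1.** Is the effective rank $\Omega(\min\{M,n\})$ for arbitrary upper layers?

Our proofs use the Gaussian part of the input of the layer. A deeper layer has no such part, although Theorem 2 and Lemma 3(c) show that the input of the second layer has high rank.

**Open Problem 2.** Does the diversity of one layer force SGD to keep the next layer diverse?
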